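\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Rem}{\mathrm{Rem}}
\allowdisplaybreaks
\begin{document}

\title{A Necessary and Sufficient Condition for the Inflated Kolmogorov-Smirnov Confidence Band under Input Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical output distribution of a simulation driven by finite input data carries both Monte Carlo error and input error. Chen, Lam and Liu showed that a Kolmogorov-Smirnov band, inflated by a Gaussian process for the input error, is asymptotically exact when the model is fixed and the number of runs is proportional to every data size. We determine when this band is exact uniformly over models, with the horizons, the data sizes and the number of inputs free to vary. Let $R\to\infty$ be the number of runs, $\kappa$ the largest ratio of a horizon to its data size, and $\rho$ the probability that a run uses some data point twice. The band is uniformly exact if and only if $\sqrt R(\kappa+\rho)\log(e+R\kappa)\to0$. When $R$ and the data sizes are of order $n$, the admissible horizons are precisely those of order $o(n^{1/4}/\sqrt{\log n})$. Sampling without replacement within each run raises this threshold to $o(\sqrt n/\log n)$. Sufficiency rests on a Gaussian comparison for sums of random distribution functions that loses no logarithm. Necessity rests on explicit models in which the limiting coverage can be computed.
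\end{abstract}

\section{Introduction}

The input distributions of a stochastic simulation are usually estimated from data, and further simulation does not remove the resulting error. Methods that account for it include the bootstrap (Barton and Schruben, 1993; Cheng and Holland, 1997), data sectioning (Glynn and Lam, 2018) and subsampling (Lam and Qian, 2022). These methods give intervals for a scalar performance measure.

Chen, Lam and Liu (2024) treat the whole output distribution function. Their main theorem says that the scaled Kolmogorov-Smirnov (KS) statistic converges to the supremum norm of a Brownian bridge plus an independent Gaussian process. A quantile of this limit gives their inflated KS band. The theorem concerns one fixed model with a continuous output distribution. In particular, each run consumes a fixed number of input variates. The number of runs and all data sizes must grow at the same rate. In practice a run may consume hundreds of variates drawn from a few thousand observations, and runs may be far cheaper than data. The theorem does not say whether the band can then be trusted.

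The closest general results concern U-statistics, because the empirical output distribution is an incomplete multi-sample V-statistic. Chen and Kato (2019) give Gaussian approximations for high-dimensional incomplete U-statistics of fixed order, and Song, Chen and Kato (2019) let the order grow. Ritzwoller and Syrgkanis (2026) show that a complete one-sample U-statistic of order $T$ with $d$ coordinates differs from its H\'ajek projection by $O_p((T/n)\log^2(dn))$, and deduce a Gaussian approximation. The approximations in the last two papers lose several logarithms and depend on a lower bound for the variances of the projection. No such bound holds in our problem. For sums of independent vectors, the theory begun by Chernozhukov, Chetverikov and Kato (2013) now covers unrestricted covariances (Chernozhukov, Chetverikov, Kato and Koike, 2026). Bounds for general vectors must, however, deteriorate with the number of coordinates. We know of no earlier result that identifies the range of validity of the band.

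Our main contribution is to identify this range exactly. As $R\to\infty$, the inflated KS band is asymptotically exact, uniformly over models, if and only if
\begin{equation}\label{cond}
\sqrt R\,(\kappa+\rho)\log(e+R\kappa)\to0 .
\end{equation}
Here $\kappa$ is the largest ratio of a horizon to its data size, and $\rho$ is the probability that a run reuses a data point. The sufficiency part contains the theorem of Chen, Lam and Liu. It removes both of their balance assumptions, allows growing horizons and any number of inputs, permits atoms in the output, and comes with a finite-sample bound. The necessity part shows that \eqref{cond} cannot be weakened at any confidence level, even in its logarithm. The condition also suggests a change to the experiment. Sampling without replacement within each run makes $\rho=0$ and squares the admissible horizon.

Matching the two directions requires errors of order $\kappa$, with no logarithmic loss. A pathwise Gaussian coupling cannot be this accurate, since the logarithm in the approximation of Koml\'os, Major and Tusn\'ady (1975) is unavoidable. We compare probabilities of bands instead. The main step uses the monotonicity of distribution functions to obtain a comparison that does not depend on the number of grid points. The logarithm in \eqref{cond} then has a single source, the density of the Gaussian supremum.

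Section \ref{sec:problem} formulates the problem and Section \ref{sec:main} states the results. Section \ref{sec:impl} draws consequences for implementation. Section \ref{sec:tech} presents the intermediate results, and Section \ref{sec:conc} concludes. The Appendix lists the classical tools we use and contains all proofs.

\medskip
\noindent{\bf Notations.} $C$ and $c$ are positive absolute constants that may change between occurrences. $\|f\|$ is the supremum norm and $I(\cdot)$ is an indicator. Inequalities between vectors or functions hold coordinatewise. $BB$ is a standard Brownian bridge, $\mathcal K(y)=\PP(\|BB\|\le y)$, and $k_{1-\alpha}=\mathcal K^{-1}(1-\alpha)$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The uniform empirical process of $R$ observations is $\mathbb U_R$.

\section{From Fixed Models to Uniform Exactness}\label{sec:problem}

We recall the fixed-model result in Section \ref{sec:fixed} and pose our question in Section \ref{sec:unif}.

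\subsection{The Fixed-Model Problem}\label{sec:fixed}

A simulation run returns the real number
\[
Y=h(\mathbf X_1,\ldots,\mathbf X_m,\xi).
\]
Here $h$ is measurable, $\mathbf X_i=(X_i(1),\ldots,X_i(T_i))$ consists of $T_i$ draws from the unknown distribution $P_i$, and all arguments are independent. The seed $\xi$ is uniform on $(0,1)$ and generates any randomness whose law is known. We write $Q(t)=\PP(Y\le t)$. The data are independent observations $X_{i,j}\sim P_i$, $j\le n_i$. We perform $R$ runs, independent given the data, each with a fresh seed and with variates resampled from the data. Their empirical distribution function is $\hat Q$.

The influence functions are
\[
IF_i(t,x)=\sum_{k=1}^{T_i}\big(\PP(Y\le t\mid X_i(k)=x)-Q(t)\big).
\]
Let $G$ be a centered Gaussian process, independent of $BB$, with
\[
\Cov(G(s),G(t))=\sum_{i=1}^m\frac1{n_i}\Cov\big(IF_i(s,X_{i,1}),IF_i(t,X_{i,1})\big),
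\]
and put
\[
W(t)=G(t)+\frac{BB(Q(t))}{\sqrt R},\qquad \sigma^2=\sup_t\Var(W(t)).
\]
By \eqref{incr} below, $W$ has a version that is a continuous function of $Q(t)$, and we use this version. The inflated KS band is $\hat Q\pm q_{1-\alpha}$, where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\|W\|$.

Chen, Lam and Liu (2024, Theorem 1) fix $m$, the $T_i$, the $P_i$ and $h$, with no seed and with $Q$ continuous. They resample with replacement and assume that each $R/n_i$ has a positive finite limit. They prove that $\sqrt R\|\hat Q-Q\|$ converges in law to the limit of $\sqrt R\|W\|$, and that this limit is absolutely continuous.

\subsection{Uniform Exactness}\label{sec:unif}

We separate the \emph{model}, which is $(h,P_1,\ldots,P_m)$, from the \emph{design}, which consists of $m$, the $T_i$, the $n_i$, $R$ and the resampling scheme. There are two schemes. \emph{With replacement}, a run draws the $T_i$ data indices for input $i$ independently and uniformly. \emph{Without replacement}, it draws a uniformly random ordered list of $T_i$ distinct indices. In both schemes different inputs are drawn independently, and every run starts again from the full data set. Define
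\[
\kappa=\max_i\frac{T_i}{n_i},\qquad \delta=\kappa+\frac1R,\qquad
\rho=\begin{cases}1-\prod_{i}\prod_{j<T_i}(1-j/n_i)&\text{with replacement,}\\ 0&\text{without replacement.}\end{cases}
\]
These numbers depend only on the design. We call the band \emph{uniformly exact} along a sequence of designs if
\[
\sup\big|\PP(\|\hat Q-Q\|\le q_{1-\alpha})-(1-\alpha)\big|\to0,
\]
where the supremum is over all models with continuous $Q$. This is the guarantee available to a user who treats the simulation as a black box.

\section{Characterizing the Validity of the Inflated Band}\label{sec:main}

Section \ref{sec:idea} explains \eqref{cond} informally, and Section \ref{sec:guar} gives the precise statements.

\subsection{Main Idea behind the Condition}\label{sec:idea}

The Gaussian approximation misses three effects. One data point can move the output distribution by $\kappa$, and the nonlinear part of the input error has the same order. One run moves $\hat Q$ by $1/R$. Runs that reuse a data point can create a bias of order $\rho$. We therefore expect $\|\hat Q-Q\|$ to behave like $\|W\|$ displaced by $O(\delta+\rho)$.

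The effect on coverage is at most this displacement times the density of $\|W\|$. For the classical KS statistic the density has order $\sqrt R$. When $R\kappa$ is large, however, $G$ can have a power of $R\kappa$ independent peaks in a region where the Brownian bridge is negligible. Their maximum is tightly concentrated, and the density can reach $\sqrt R\log(R\kappa)$. The product of the two quantities gives \eqref{cond}.

\subsection{Main Theoretical Guarantees}\label{sec:guar}

\begin{assumption}[Admissible design]\label{a1}
$1\le T_i\le n_i$ for every $i$.
\end{assumption}

\begin{assumption}[No dominant atom]\label{a2}
$\PP(Y=t)\le3/4$ for every $t$.
\end{assumption}

Assumption \ref{a1} is in force throughout. Under Assumption \ref{a2}, $Q$ takes a value in $[1/8,7/8]$, so
\begin{equation}\label{siglow}
\sigma\ge\frac1{4\sqrt R}.
\end{equation}

\begin{theorem}\label{main}
Fix $\alpha\in(0,1)$ and consider any sequence of designs with $R\to\infty$. The following are equivalent.
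\begin{enumerate}
\item[(a)] $\sqrt R(\kappa+\rho)\log(e+R\kappa)\to0$.
\item[(b)] $\sup_x|\PP(\|\hat Q-Q\|\le x)-\PP(\|W\|\le x)|\to0$ uniformly over the models that satisfy Assumption \ref{a2}.
\item[(c)] The band $\hat Q\pm q_{1-\alpha}$ is uniformly exact.
\end{enumerate}
\end{theorem}

Sufficiency comes from a finite-sample bound that depends on the model only through $\sigma$.

\begin{theorem}\label{finite}
For every design and every model satisfying Assumption \ref{a2}, the law of $\|W\|$ is absolutely continuous and
\[
\sup_x\big|\PP(\|\hat Q-Q\|\le x)-\PP(\|W\|\le x)\big|\le C\left[\frac{\delta+\rho}{\sigma}\log\Big(e+\frac{\delta}{\sigma^2}\Big)\right]^{c}.
\]
\end{theorem}

In the setting of Chen, Lam and Liu the bracket is $O(R^{-1/2})$, which recovers their convergence result. Absolute continuity of their limit follows from Lemma \ref{density} below, since $R\delta$ is bounded there. Theorem \ref{finite} also applies beyond \eqref{cond} to particular models with $\sigma$ much larger than $R^{-1/2}$. Our exponent $c$ is small, and we make no claim that the bound is sharp as a rate.

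\begin{corollary}\label{balanced}
Let $m$ be fixed, let every $n_i$ be of order $n\to\infty$, and put $T=\max_iT_i$.
\begin{enumerate}
\item[(i)] If $R$ is of order $n$ and sampling is with replacement, the band is uniformly exact if and only if $T=o(n^{1/4}/\sqrt{\log n})$.
\item[(ii)] If $R$ is of order $n$ and sampling is without replacement, it is uniformly exact if and only if $T=o(\sqrt n/\log n)$.
\item[(iii)] If $T$ is bounded and $R\to\infty$, then under either scheme it is uniformly exact if and only if $R=o(n^2/\log^2n)$.
\end{enumerate}
Parts (i) and (ii) remain true if only models without a seed are allowed.
\end{corollary}

\section{Consequences for Implementation}\label{sec:impl}

Condition \eqref{cond} involves only the design, so it can be examined before any simulation. Sampling without replacement requires a partial shuffle of the data in each run. It leaves $W$, and hence the width of the band, unchanged. By Corollary \ref{balanced} it greatly enlarges the range in which that width is correct.

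The quantile $q_{1-\alpha}$ depends on the model. When it cannot be estimated, or when \eqref{cond} fails, the following explicit band is available.

\begin{corollary}\label{explicit}
If $\delta\to0$ and $\rho=o(\sqrt\delta)$, then
\[
\liminf\ \inf\ \PP\Big(\|\hat Q-Q\|\le k_{1-\alpha}\sqrt{\kappa+1/R}\Big)\ge1-\alpha ,
\]
where the infimum is over the models that satisfy Assumption \ref{a2}.
\end{corollary}

This band may be conservative, but it needs no covariance estimate. Without replacement it is valid whenever $R\to\infty$ and $\max_iT_i/n_i\to0$.

\section{Main Technical Developments}\label{sec:tech}

Section \ref{sec:suff} gives the steps toward sufficiency, and Section \ref{sec:nec} treats necessity.

\subsection{Gaussian Comparison without Logarithmic Loss}\label{sec:suff}

Let $f$ be a bounded measurable function of the variates of one run. Let $U(f)$ be its conditional mean given the data, under sampling without replacement. This is a multi-sample U-statistic. Its H\'ajek projection and remainder are
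\[
L(f)=\sum_{i}\frac1{n_i}\sum_{j=1}^{n_i}\sum_{k=1}^{T_i}\big(\E[f\mid X_i(k)=x]\big|_{x=X_{i,j}}-\E f\big),\qquad \Rem(f)=U(f)-\E f-L(f).
\]

\begin{lemma}\label{linear}
We have $\Var(L(f))\le\Var(U(f))\le\kappa\Var(f)$ and $\E\,\Rem(f)^2\le\kappa^2\Var(f)$. If $0\le f\le1$, $\E f=p$ and $\kappa\le1/192$, then
\[
\E\,\Rem(f)^4\le C\kappa^4(p^2+\kappa p).
\]
\end{lemma}

Like Song, Chen and Kato (2019) and Ritzwoller and Syrgkanis (2026), we use symmetrization and hypercontractivity. The dependence on $p$ is what lets us take a maximum over $t$ at no logarithmic cost.

Apply the first bound to conditional means, given the variates, of linear combinations of the indicators $I(Y\le t)$. This shows that $\Cov(W)\preceq\delta\,\Cov(BB\circ Q)$ as quadratic forms. In particular,
\begin{equation}\label{incr}
\E(W(t)-W(s))^2\le\delta|Q(t)-Q(s)|,\qquad \sigma\le\sqrt\delta/2 .
\end{equation}

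For random vectors $X,X'$ indexed by a finite set $E$, and a vector or scalar $\eta\ge0$, write $X\approx_{\eta,\varepsilon}X'$ if
\[
\PP(b^-\le X\le b^+)\le\PP(b^--\eta\le X'\le b^++\eta)+\varepsilon\qquad\text{for all }b^-,b^+\in\RR^E,
\]
and the same holds with $X$ and $X'$ exchanged. We call $\eta$ the tolerance and $\varepsilon$ the error. Both add when such relations are chained. A relation is preserved when an independent vector is added to both sides. For processes on $\RR$ we use the same notation, with bounded right-continuous $b^\pm$.

For a finite measure $\nu$ on $[-1,1]^E$, let $S_\nu$ be the sum of the points of a Poisson process with intensity $\nu$, minus its mean. Let $G_\nu$ be the centered Gaussian vector with the same covariance $\int zz^\top d\nu$. The next result is the core of the paper.

\begin{proposition}\label{core}
Let $E\subset[0,1]$ be finite. Let $\nu$ be a finite measure on the functions $z:E\to[-1,1]$ for which $z(t)+t$ is nondecreasing. Then for $0<\varepsilon\le1/2$,
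\[
S_\nu\approx_{C\varepsilon^{-34},\,C\varepsilon}G_\nu .
\]
\end{proposition}

The tolerance depends neither on $|E|$ nor on the variances. Without monotonicity the statement is false: the maximum of $N$ independent centered Poisson$(1)$ variables has order $\log N/\log\log N$, while its Gaussian counterpart has order $\sqrt{\log N}$. Monotonicity forces a large value of $z$ to persist over an interval, which limits how many large summands there can be. We group the summands by size and replace each group on a grid adapted to that size.

After a change of scale, the summands of the H\'ajek projection of $\hat Q$ satisfy the hypothesis of Proposition \ref{core}. This leads to a comparison for bands of any shape.

\begin{theorem}\label{levy}
Suppose Assumption \ref{a2} holds and $\delta\le1/192$. For $0<\varepsilon\le1/2$,
\[
\hat Q-Q\approx_{\eta,\,C\varepsilon}W,\qquad \eta=C\varepsilon^{-34}\big(\delta+\rho+\sigma\delta^{1/13}\big).
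\]
\end{theorem}

To convert a tolerance into a coverage error we use the following bound. Its proof adapts the facet argument of Nazarov (2003).

\begin{lemma}\label{density}
If $\sigma>0$, then for $x>0$ we have $\PP(\|W\|\le x)\le x/\sigma$, and $\|W\|$ has a density that is at most $Cx^{-1}\log(e+\delta/x^2)$ at $x$.
\end{lemma}

\subsection{Models in Which the Band Fails}\label{sec:nec}

\begin{proposition}\label{fail}
Fix $\alpha\in(0,1)$ and a sequence of designs with $R\to\infty$. In each case below there are models with continuous $Q$ for which the coverage of $\hat Q\pm q_{1-\alpha}$ has the stated limit.
\begin{enumerate}
\item[(i)] If $\sqrt R\kappa\to\infty$, the limit is $1$.
\item[(ii)] If $\liminf\sqrt R\rho>0$, the limit is less than $1-\alpha$.
\item[(iii)] Suppose $\sqrt R\kappa=O(1)$ and $\sqrt R\rho\to0$. If one of $\sqrt R\rho\log(e+R\kappa)$ and $\sqrt R\kappa\log(e+R\kappa)$ is bounded away from zero, the limit is less than $1-\alpha$.
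\end{enumerate}
\end{proposition}

Part (iii) shows that the logarithm is needed. Its model has the many peaks described in Section \ref{sec:idea}. All peaks are shifted together, either by runs that reuse a data point or by a rare input value whose count in the data is approximately Poisson.

\section{Conclusion and Discussion}\label{sec:conc}

Condition \eqref{cond} characterizes the designs for which the inflated KS band is exact for every model. It replaces the fixed-horizon and balance assumptions, and it quantifies the gain from sampling without replacement.

The characterization is a worst-case statement, so a particular system may tolerate longer horizons. As in the main theorem of Chen, Lam and Liu, exactness refers to the true Gaussian quantile. We have not studied their subsampling estimate of it for growing horizons. The best exponent in Theorem \ref{finite} remains open. So does the exact condition for vector outputs, since the proof of Proposition \ref{core} uses the order of the real line.

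\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6.
\item Barton, R. R. and Schruben, L. W. (1993). Uniform and bootstrap resampling of empirical distributions. \emph{Proc. Winter Simulation Conference}.
\item Chen, M., Lam, H. and Liu, Z. (2024). Quantifying distributional input uncertainty via inflated Kolmogorov-Smirnov confidence band. arXiv:2403.09877.
\item Chen, X. and Kato, K. (2019). Randomized incomplete U-statistics in high dimensions. \emph{Ann. Statist.} 47.
\item Cheng, R. C. H. and Holland, W. (1997). Sensitivity of computer simulation experiments to errors in input data. \emph{J. Stat. Comput. Simul.} 57.
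\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\item Glynn, P. W. and Lam, H. (2018). Constructing simulation output intervals under input uncertainty via data sectioning. \emph{Proc. Winter Simulation Conference}.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32.
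\item Lam, H. and Qian, H. (2022). Subsampling to enhance efficiency in input uncertainty quantification. \emph{Oper. Res.} 70.
\item Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} 10.
\item Nazarov, F. (2003). On the maximal perimeter of a convex set in $\RR^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Ritzwoller, D. M. and Syrgkanis, V. (2026). Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860, version of July 2026.
\item R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference} 139.
\item Shorack, G. R. and Wellner, J. A. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.
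\item Song, Y., Chen, X. and Kato, K. (2019). Approximating high-dimensional infinite-order U-statistics: statistical and computational guarantees. \emph{Electron. J. Stat.} 13.
\end{list}}

\appendix
\section{Classical Tools}

\begin{description}
\item[(A1)] Let $Z$ be a separable centered Gaussian process with $\E(Z(t)-Z(s))^2\le|H(t)-H(s)|$, where $H$ takes values in an interval of length $u$. Then $\E\sup_{s,t}|Z(t)-Z(s)|^4\le Cu^2$. If also $\Var(Z(t))\le v^2$ for all $t$, then
\[
\E\|Z\|\le Cv\sqrt{\log(e+u/v^2)},\qquad \PP(\|Z\|>\E\|Z\|+x)\le e^{-x^2/(2v^2)}.
\]
These follow from Dudley's bound and the Borell-TIS inequality (Adler and Taylor, 2007, Chapters 1 and 2).

\item[(A2)] \emph{Nazarov's inequality} (Chernozhukov, Chetverikov and Kato, 2017). If $Z$ is a centered Gaussian vector in $\RR^N$ with all variances at least $v^2$, then for $b\in\RR^N$ and $\eta>0$,
\[
\PP(Z\le b+\eta)-\PP(Z\le b)\le(\eta/v)(\sqrt{2\log N}+2).
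\]

\item[(A3)] We have $\E\|\mathbb U_R\|\le C$, and $\E\sup_{t\le r}\mathbb U_R(t)^2\le Cr$ for $r\le1/2$. The same bounds hold for $BB$ (Shorack and Wellner, 1986). There is a coupling with $\E\|\mathbb U_R-BB\|\le CR^{-1/2}\log(2R)$ (Koml\'os, Major and Tusn\'ady, 1975). The $1/3$-H\"older constant of $BB$ is integrable.

\item[(A4)] \emph{Bonami's inequality} (O'Donnell, 2014, Chapter 9). For independent uniform signs $r_k$ and $r^S=\prod_{k\in S}r_k$, we have $\E(\sum_Sa_Sr^S)^4\le(\sum_S3^{|S|}a_S^2)^2$.

\item[(A5)] \emph{Anderson's inequality} (Anderson, 1955). For a separable centered Gaussian process $Z$ and a bounded function $g$, the probability $\PP(\|Z+sg\|\le x)$ is nonincreasing in $s\ge0$. Consequently $\PP(\|Z\|\le x)$ does not increase when the covariance of $Z$ increases as a quadratic form.
\end{description}

\section{Proofs}

We prove the intermediate results first and the results of Sections \ref{sec:main} and \ref{sec:impl} last.

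\subsection{Proofs of Results in Section \ref{sec:suff}}

\begin{proof}[Proof of Lemma \ref{linear}]
Let $f=\sum_Sf_S$ be the Hoeffding decomposition of $f$, where $S$ ranges over sets of argument positions. Let $J$ be the random injection that assigns data points to these positions, and let $\E_J$ average over $J$ alone. Then $U(f)=\E_Jf(X_J)$, and its Hoeffding component on a set $A$ of data points is
\[
U_A=\E_J\big[I(A\subset\mathrm{range}\,J)\,f_{J^{-1}(A)}(X_J)\big].
\]
Since $(T_i-j)/(n_i-j)\le\kappa$ for $j<T_i$, we have $\PP(A\subset\mathrm{range}\,J)\le\kappa^{|A|}$. The Cauchy-Schwarz inequality gives, for each $d$,
\begin{equation}\label{comp}
\sum_{|A|=d}U_A^2\le\kappa^d\,\E_J\sum_{|S|=d}f_S(X_J)^2 .
\end{equation}
The components with $|A|=1$ sum to $L(f)$, and those with $|A|\ge2$ sum to $\Rem(f)$. Taking expectations in \eqref{comp} proves the second-moment bounds.

Next, every bounded function $F$ of finitely many independent variables satisfies
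\begin{equation}\label{square}
\E\Big(\sum_S16^{-|S|}F_S^2\Big)^2\le\E F^4\le\E\Big(\sum_S12^{|S|}F_S^2\Big)^2 .
\end{equation}
This comes from Bourgain's randomization argument (O'Donnell, 2014, Section 10.4), which we recall. For a constant $b$, a centered variable $Z$ and an independent uniform sign $r$,
\[
\E(b\pm Z/4)^4\le\E(b+Z)^4\le\E(b+2rZ)^4 .
\]
For the first inequality we may take $b=1$. With $s=\pm1/4$, the difference of the two sides is
\[
\E\,Z^2\big[(1-s^4)Z^2+4(1-s^3)Z+6(1-s^2)\big],
\]
and this quadratic has negative discriminant. For the second, take an independent copy $Z'$. By Jensen's inequality, symmetry and convexity, $\E(b+Z)^4\le\E(b+r(Z-Z'))^4\le\E(b+2rZ)^4$. Applying these inequalities to one variable at a time, conditionally on everything else, gives
\[
\E\Big(\sum_S4^{-|S|}r^SF_S\Big)^4\le\E F^4\le\E\Big(\sum_S2^{|S|}r^SF_S\Big)^4 .
\]
Averaging over the signs, with Jensen's inequality on the left and (A4) on the right, proves \eqref{square}.

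Put $V=\sum_S16^{-|S|}f_S^2$. Then $\E V\le\E f^2\le p$, and $\E V^2\le\E f^4\le p$ by \eqref{square}. For $d\ge2$ we have $(12\kappa)^d\le(192\kappa)^216^{-d}$. Hence \eqref{comp} gives $\sum_{|A|\ge2}12^{|A|}U_A^2\le(192\kappa)^2U(V)$. By \eqref{square} and the variance bound for $U(V)$,
\[
\E\,\Rem(f)^4\le(192\kappa)^4\,\E\,U(V)^2\le(192\kappa)^4(p^2+\kappa p).\qedhere
\]
\end{proof}

We need two replacement inequalities. The first uses the stability of smooth maxima, as in Chernozhukov, Chetverikov and Kato (2013). The second uses the operator method of Le Cam (1960).

\begin{lemma}\label{smooth}
Let $E$ be finite, $0<\gamma\le1/2$ and $l=\log(2|E|/\gamma)$.
\begin{enumerate}
\item[(i)] Let $\eta\in(0,\infty)^E$, and suppose $|z|\le\eta$ for $\nu$-almost every $z$. Then $S_\nu\approx G_\nu$ with tolerance $2l\eta$ and error $2\gamma+C\max_t\int|z(t)/\eta(t)|^3d\nu$.
\item[(ii)] Let $Z_j$ be finitely many independent centered vectors in $[-1,1]^E$, let $\nu$ be the sum of their laws, and let $\eta>0$ be a scalar. Then $\sum_jZ_j\approx S_\nu$ with tolerance $2l\eta$ and error $2\gamma+C\eta^{-4}\sum_j(\E\|Z_j\|^2)^2$.
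\end{enumerate}
\end{lemma}

\begin{proof}
Given $b^\pm$, put
\[
\Gamma_t(y)=e^{-l}\big(e^{(y(t)-b^+(t))/\eta(t)}+e^{(b^-(t)-y(t))/\eta(t)}\big),\qquad\Gamma=\sum_t\Gamma_t,\qquad\Psi=e^{-\Gamma}.
\]
Then $\Psi\ge1-\gamma$ on $[b^-,b^+]$, and $\Psi\le\gamma$ outside $[b^--2l\eta,\,b^++2l\eta]$. It therefore suffices to compare expectations of $\Psi$.

Let $p_t=\Gamma_t/\Gamma$, a probability vector. A derivative of $\Gamma$ in directions $z_1,\ldots,z_k$ is at most $\Gamma\sum_tp_t\prod_i|z_i(t)/\eta(t)|$ in absolute value. The functions $\Gamma^ke^{-\Gamma}$ are bounded. By the chain rule and H\"older's inequality,
\[
|D^3\Psi(y)[z,z,z]|\le C\sum_tp_t(y)|z(t)/\eta(t)|^3,\qquad |D^4\Psi(y)[z,z,z',z']|\le C\|z/\eta\|^2\|z'/\eta\|^2 .
\]

(i) Let $X_s=S_{s\nu}+G_{(1-s)\nu}$, with independent summands. Then
\[
\frac{d}{ds}\E\Psi(X_s)=\E\int\Big(\Psi(X_s+z)-\Psi(X_s)-D\Psi(X_s)[z]-\tfrac12D^2\Psi(X_s)[z,z]\Big)d\nu .
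\]
If $|z|\le\eta$, then $p_t(y+uz)\le e^2p_t(y)$ for $u\in[0,1]$. By Taylor's formula, the derivative is at most $C\,\E\sum_tp_t(X_s)\int|z(t)/\eta(t)|^3d\nu$ in absolute value. Integrate over $s\in[0,1]$.

(ii) Put $A_j\Psi(y)=\E\Psi(y+Z_j)-\Psi(y)$. Convolution with the laws of $\sum_jZ_j$ and $S_\nu$ is given by $\prod_j(\mathrm{Id}+A_j)$ and $\prod_je^{A_j}$. The factors are commuting contractions, and
\[
e^{A_j}-\mathrm{Id}-A_j=\int_0^1(1-s)e^{sA_j}A_j^2\,ds .
\]
Since $Z_j$ is centered, two applications of Taylor's formula give $\|A_j^2\Psi\|\le C\eta^{-4}(\E\|Z_j\|^2)^2$. Replacing one factor at a time finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
Define the weight
\[
w(t)=\Big(1+\int|z(t)|^{5/2}d\nu\Big)^{2/5}\ge1 .
\]
For $a\in\{1,1/2,1/4,\ldots\}$, let $\nu_a$ be the restriction of $\nu$ to $\{a/2<\|z/w\|\le a\}$. Then $S_\nu=\sum_aS_a$ and $G_\nu=\sum_aG_a$, with independent layers $S_a=S_{\nu_a}$ and $G_a=G_{\nu_a}$. Both series converge in $L^2$. We first obtain a tolerance proportional to $w$, and then remove $w$.

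\medskip\noindent\emph{Step 1: the mass of a layer.} We claim that $\nu_a$ has total mass at most $Ca^{-7/2}$. Let $E^{(k)}=\{t:2^k\le w(t)<2^{k+1}\}$ and $b_k=a2^{k-1}$ for $k\ge0$. If $z$ belongs to layer $a$, then $|z(t)|>b_k$ for some $k$ and some $t\in E^{(k)}$. In particular $b_k<1$.

Divide $[0,1]$ into at most $3/b_k$ intervals of length at most $b_k/2$, and mark the first and last point of $E^{(k)}$ in each. Recall that $z(t)+t$ is nondecreasing. If $z(t)>b_k$, then $z>b_k/2$ at the last marked point of the interval containing $t$. If $z(t)<-b_k$, then $z<-b_k/2$ at the first one. At a marked point $t'$, Markov's inequality gives
\[
\nu(|z(t')|>b_k/2)\le(2^{k+2}/b_k)^{5/2}=(8/a)^{5/2}.
\]
The mass of $\nu_a$ is therefore at most $\sum_k(6/b_k)(8/a)^{5/2}\le Ca^{-7/2}$.

\medskip\noindent\emph{Step 2: a grid for each layer.} Fix $a$ and put $u=\varepsilon a^9$. The function $\tilde z(t)=z(t)+2t$ increases by at most $4$ in total, and $|z(t)-z(s)|\le\tilde z(t)-\tilde z(s)$ for $s\le t$. Let $H(t)=\int\tilde z(t)\,d\nu_a$, and call the level sets of $\lfloor H/u\rfloor$ cells. Each cell consists of consecutive points of $E$. By Step 1 their number satisfies
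\[
N_a\le Ca^{-7/2}/u\le C\varepsilon^{-1}a^{-13}.
\]
Since $\E(G_a(t)-G_a(s))^2\le2|H(t)-H(s)|$, (A1) gives
\begin{equation}\label{gosc}
\PP(G_a\text{ oscillates by more than }a\text{ on some cell})\le CN_au^2/a^4\le C\varepsilon a .
\end{equation}

For a given cell, let $V(z)$ be the increase of $\tilde z$ from its first to its last point, so that $\int V\,d\nu_a\le u$. Let $V_1,V_2,\ldots$ be the values of $V$ at the Poisson points of layer $a$. Then
\[
\E\Big(\sum_jV_j-\max_jV_j\Big)^2\le\E\sum_{j\ne j'}V_jV_{j'}=\Big(\int V\,d\nu_a\Big)^2\le u^2 .
\]
So, outside an event of probability $N_au^2/a^2\le C\varepsilon a$, we have $\sum_jV_j-\max_jV_j\le a$ in every cell.

Choose in each cell a point of smallest weight, and let $r(t)$ be the point chosen in the cell of $t$. Consider $S_a(t)-S_a(r(t))$. The Poisson point with the largest $V_j$ contributes at most $aw(t)+aw(r(t))\le2aw(t)$ in absolute value. The other points contribute at most $a$, and the centering contributes at most $u\le a$. Hence
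\begin{equation}\label{sosc}
\PP\big(|S_a-S_a\circ r|\le4aw\big)\ge1-C\varepsilon a .
\end{equation}

\medskip\noindent\emph{Step 3: replacing the layers.} Apply Lemma \ref{smooth}(i) to $\nu_a$ on the $N_a$ chosen points, with $\gamma=\varepsilon a$ and $\eta=\varepsilon^{-1}a^{1/12}w$. On this layer $|z|\le aw\le\eta$, and
\[
\int|z(t)/\eta(t)|^3d\nu_a\le\frac{(aw(t))^{1/2}\,w(t)^{5/2}}{\eta(t)^3}=\varepsilon^3a^{1/4}.
\]
A rectangle constraint on $S_a\circ r$ is a rectangle constraint at the chosen points, and $w\circ r\le w$. Together with \eqref{gosc} and \eqref{sosc}, this gives $S_a\approx G_a$ with tolerance $C\varepsilon^{-1}a^{1/12}\log(2/(\varepsilon a))\,w$ and error $C\varepsilon a^{1/4}$. Both are summable over $a$.

By $L^2$ convergence, all but finitely many layers can be discarded at the cost of tolerance $1$ and error $\varepsilon$. Replacing the remaining layers one at a time gives
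\begin{equation}\label{weighted}
S_\nu\approx_{Kw,\,C\varepsilon}G_\nu,\qquad K=C\varepsilon^{-2}.
\end{equation}

\medskip\noindent\emph{Step 4: removing the weight.} Put $w_0=\varepsilon^{-32}$ and $\eta_1=Kw\,I(w>w_0)$. We claim that for all $b^\pm$,
\begin{equation}\label{shell}
\PP(b^--\eta_1\le G_\nu\le b^++\eta_1)-\PP(b^-\le G_\nu\le b^+)\le C\varepsilon .
\end{equation}
Let $w(t)>w_0$. Then $\int|z(t)|^{5/2}d\nu\ge w(t)^{5/2}/2$. Since $\sum_aa^{1/8}<\infty$, some layer has $\int|z(t)|^{5/2}d\nu_a\ge ca^{1/8}w(t)^{5/2}$. Assign $t$ to one such layer, and let $E_a$ be the set of points assigned to $a$. On that layer $|z(t)|^{1/2}\le\min(1,aw(t))^{1/2}\le(aw(t))^{1/4}$. Therefore
\begin{equation}\label{varlow}
\Var\big(G_a(t)/w(t)\big)\ge c\,a^{-1/8}w_0^{1/4}\qquad(t\in E_a).
\end{equation}

Suppose $G_\nu$ lies in the larger rectangle of \eqref{shell} but not in the smaller. Then it violates a constraint on some $E_a$. By symmetry it suffices to treat an upper constraint. Condition on the other layers and absorb them into $b^+$. We then have $G_a\le b^++Kw$ throughout $E_a$, and $G_a(t)>b^+(t)$ for some $t\in E_a$.

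For each cell $B$ that meets $E_a$, let $b_B$ be the minimum of $b^+$ on $B\cap E_a$, and let $t_B$ maximize $w$ on $B\cap E_a$. Outside the event in \eqref{gosc},
\[
G_a(t_B)\le b_B+Kw(t_B)+1\ \text{ for all }B,\qquad G_a(t_B)>b_B-1\ \text{ for some }B .
\]
Apply (A2) to the variables $G_a(t_B)/w(t_B)$, using \eqref{varlow}. The last event has probability at most $CKa^{1/16}w_0^{-1/8}\sqrt{\log(2/(\varepsilon a))}$. Adding \eqref{gosc} and summing over $a$ gives $C\varepsilon^{-3}w_0^{-1/8}+C\varepsilon\le C\varepsilon$. This proves \eqref{shell}.

Finally, note that $Kw\le\eta_1+Kw_0$. By \eqref{weighted} and then \eqref{shell},
\[
\PP(b^-\le S_\nu\le b^+)\le\PP(b^--Kw_0\le G_\nu\le b^++Kw_0)+C\varepsilon .
\]
By \eqref{shell} and then \eqref{weighted},
\begin{align*}
\PP(b^-\le G_\nu\le b^+)&\le\PP(b^-+\eta_1\le G_\nu\le b^+-\eta_1)+C\varepsilon\\
&\le\PP(b^--Kw_0\le S_\nu\le b^++Kw_0)+C\varepsilon .
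\end{align*}
Since $Kw_0=C\varepsilon^{-34}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{levy}]
We use repeatedly that a coupling with $\E\|X-X'\|\le s$ implies $X\approx_{s/\varepsilon,\varepsilon}X'$.

\medskip\noindent\emph{Step 1: two reductions.} A run drawn with replacement, conditioned on having no repeated index, is a run drawn without replacement. We can thus couple the two schemes so that each run differs with probability at most $\rho$. The two versions of $\hat Q$ are then at expected distance at most $\rho$. So we may assume sampling without replacement. Each run then has, unconditionally, the law of a true run.

Add an independent uniform variable $\vartheta$ to the seed and put $Y'=Q(Y-)+\vartheta(Q(Y)-Q(Y-))$. Then $Y'$ is uniform, and almost surely $I(Y\le t)=I(Y'\le Q(t))$ for all $t$ (R\"uschendorf, 2009). Hence $\hat Q-Q$ and $W$ are the corresponding processes for $Y'$, composed with $Q$. For $s\in[Q(t-),Q(t)]$, the probability $\PP(Y'\le s\mid Y)$ is almost surely a fixed convex combination of $I(Y<t)$ and $I(Y\le t)$. So the process $G$ for $Y'$ has variance at most $\sigma^2$ on all of $[0,1]$.

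From now on $\hat Q$ and $G$ refer to $Y'$, which we take to have values in $(0,1]$. We keep the original $\sigma$ and $Q$. Write $U(t)$, $L(t)$ and $\Rem(t)$ for the quantities attached to $f=\PP(Y'\le t\mid\text{variates})$. Then $L$ and $G$ have the same covariance.

\medskip\noindent\emph{Step 2: linearization.} Choose an integer $M$ with $\delta^2/2<2^{-M}\le\delta^2$, and let $[t]$ be $t$ rounded down to a multiple of $2^{-M}$. The interval $(0,[t]]$ is a disjoint union of dyadic intervals, at most one of each length. By Lemma \ref{linear},
\begin{equation}\label{remsup}
\E\max_t|\Rem([t])|\le C\kappa\sum_{j=0}^M\big(2^j(4^{-j}+\kappa2^{-j})\big)^{1/4}\le C\kappa(1+M\kappa^{1/4})\le C\delta .
\end{equation}

We next use the averaging device of Hoeffding (1963). Let $k=\lfloor1/\delta\rfloor$, so that $kT_i\le n_i$. Shuffle each data set and perform $k$ runs on disjoint blocks. Their outputs are independent and uniform, and $U$ is the conditional mean of their empirical distribution function given the data. By Jensen's inequality and (A3), $\E\sup_t|U(t)-t|\le C\sqrt\delta$. The largest number of these outputs in one grid interval is at most one plus the number of pairs that share an interval. Hence
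\begin{equation}\label{usup}
\E\sup_t|U(t)-U([t])|\le(1+k^2\delta^2)/k\le C\delta .
\end{equation}

For the Monte Carlo error we use the Koml\'os-Major-Tusn\'ady coupling, as Chen, Lam and Liu do. We may write $\hat Q(t)=U(t)+R^{-1/2}\mathbb U_R(U(t))$, with the pair $(\mathbb U_R,BB)$ of (A3) independent of the data. By (A3),
\[
\E\sup_t|\mathbb U_R(U(t))-BB(t)|\le CR^{-1/2}\log(2R)+C\,\E\sup_t|U(t)-t|^{1/3}\le C\delta^{1/6}.
\]
Combining this with \eqref{siglow}, \eqref{remsup} and \eqref{usup} gives
\begin{equation}\label{lin}
\E\sup_t\big|\hat Q(t)-t-L([t])-R^{-1/2}BB(t)\big|\le C(\delta+\sigma\delta^{1/6}).
\end{equation}
Also, \eqref{incr} and (A1), applied on each grid interval, give
\begin{equation}\label{ggrid}
\E\sup_t|G(t)-G([t])|\le C(2^M\delta^6)^{1/4}\le C\delta .
\end{equation}

\medskip\noindent\emph{Step 3: the linear term.} We have $L=\delta\sum_{i,j}Z_{ij}$, where
\[
Z_{ij}(t)=\frac{T_i}{n_i\delta}\big(F_i(t\mid X_{i,j})-t\big),\qquad F_i(t\mid x)=\frac1{T_i}\sum_{k=1}^{T_i}\PP(Y'\le t\mid X_i(k)=x).
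\]
The $Z_{ij}$ are independent and centered. Since $T_i/(n_i\delta)\le1$, each is bounded by $1$, vanishes at $0$ and $1$, and has $Z_{ij}(t)+t$ nondecreasing.

If $Z_{ij}(t)=b>0$, then $t+b\le1$ and $Z_{ij}(t+s)\ge b-s$ for $0\le s\le b$. The symmetric statement holds to the left of a negative value. Thus $\|Z_{ij}\|^3\le3\int_0^1Z_{ij}(t)^2dt$. With $\tau=\sigma/\delta$, it follows that $\sum_{i,j}\E\|Z_{ij}\|^3\le3\tau^2$. The $n_i\ge1/\delta$ terms with the same $i$ are equal, so each term is at most $3\tau^2\delta$. Therefore
\[
\sum_{i,j}(\E\|Z_{ij}\|^2)^2\le\sum_{i,j}(\E\|Z_{ij}\|^3)^{4/3}\le C\tau^{8/3}\delta^{1/3}.
\]

Let $E=\{[Q(t)]:t\in\RR\}$, which has at most $3/\delta^2$ points. Apply Lemma \ref{smooth}(ii) on $E$ with $\gamma=\varepsilon$ and $\eta=\varepsilon^{-1/4}\tau^{2/3}\delta^{1/12}$, and then apply Proposition \ref{core}. Multiply by $\delta$ and use $\delta\tau^{2/3}\le\delta+\sigma$. We obtain $L\approx G$ on $E$, with tolerance $C\varepsilon^{-34}(\delta+\sigma\delta^{1/13})$ and error $C\varepsilon$.

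The bridge $BB$ is independent of $L$. Given $BB$, the event
\[
b^-(t)\le L([Q(t)])+R^{-1/2}BB(Q(t))\le b^+(t)\quad\text{for all }t\in\RR
\]
is a rectangle constraint on the restriction of $L$ to $E$. We may therefore replace $L$ by $G$ in it, with the same tolerance and error. Chaining this with \eqref{lin}, \eqref{ggrid} and Step 1 proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{density}]
The first bound follows from $\PP(|W(t)|\le x)\le x/\sqrt{\Var(W(t))}$. In particular $\|W\|$ has no atom at $0$.

For the second, $\|W\|$ is an increasing limit of maxima of finitely many of the variables $\pm W(t)$. It suffices to bound the densities of these maxima, since the resulting bounds on probabilities of open intervals pass to the limit. Write such a maximum as $\max_j\langle v_j,Z\rangle$, with $Z$ standard Gaussian and the $v_j$ distinct and nonzero. Put $a_j=x/|v_j|$. The density $g$ of the maximum satisfies
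\[
xg(x)=\sum_ja_j\phi(a_j)p_j,\qquad p_j=\PP\big(\langle v_k,Z\rangle<x\text{ for all }k\ne j\ \big|\ \langle v_j,Z\rangle=x\big).
\]
Let $B_j$ be the set of points $z+sv_j$ with $s>0$, $\langle v_j,z\rangle=x$, and $\langle v_k,z\rangle<x$ for all $k\ne j$. These sets are disjoint: $z$ is the point of $\{z':\max_k\langle v_k,z'\rangle\le x\}$ nearest to $z+sv_j$, and $z$ determines $j$. Moreover
\[
\PP(Z\in B_j)=p_j\bar\Phi(a_j)\ge p_j\phi(a_j)/(1+a_j).
\]
Let $A$ be the largest $a_j$ with $\langle v_j,Z\rangle>x$, or $0$ if there is none. Then $A\ge a_j$ when $Z\in B_j$, so $xg(x)\le\E[A(1+A)]$.

If $A>a$, then $|W(t)|>x$ at some $t$ where the standard deviation is below $x/a$. By \eqref{incr} and (A1), the expected supremum of $|W|$ over such $t$ is at most $C(x/a)\sqrt{\log(e+a^2\delta/x^2)}$. This is at most $x/2$ for all $a\ge a_0$, where $a_0^2=C\log(e+\delta/x^2)$ with $C$ large. So $\PP(A>a)\le e^{-a^2/8}$ for $a\ge a_0$, and $\E[A(1+A)]\le Ca_0^2$.
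\end{proof}

\subsection{Proof of the Result in Section \ref{sec:nec}}

\begin{proof}[Proof of Proposition \ref{fail}]
Number the inputs so that $T_1/n_1=\kappa$, and write $T=T_1$ and $n=n_1$. Inputs that are not specified are uniform on $(0,1)$. Because of the seed, a model can be given by the conditional law of $Y$ given the variates. A \emph{tie} is the event that two variates of the same input are equal. For atomless inputs, a tie has probability $0$ in a true run, and conditional probability $\rho$ given the data in a resampled run.

\medskip\noindent(i) Let $a=(R\kappa^2)^{-1/2}\to0$, let $P_1$ be Bernoulli$(a/n)$, and put $Y=\xi-\max_kX_1(k)$. Then $IF_1(0,x)=T(1-a/n)^{T-1}(x-a/n)$, so $\Var(G(0))\sim a\kappa^2$. Thus $q_{1-\alpha}$ is at least of order $\kappa\sqrt a$. With probability at least $1-a$, all data for the first input vanish. On this event
\[
\|\hat Q-Q\|=O_p(a\kappa+R^{-1/2})=o_p(\kappa\sqrt a).
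\]
The coverage therefore tends to $1$.

\medskip\noindent(ii) Suppose $\sqrt R\rho\ge c_0>0$. Let $Y$ be uniform on $(0,1)$, except that after a tie it is replaced, with probability $c_0/(\sqrt R\rho)$, by a uniform variable on $(0,1/2)$. Then $W=BB/\sqrt R$ on $[0,1]$. The resampled outputs are independent with distribution function $t+c_0R^{-1/2}g(t)$, where $g(t)=\min(t,1-t)$. So the coverage tends to $p(c_0)$, where
\[
p(s)=\PP(\|BB+sg\|\le k_{1-\alpha}).
\]
The function $p$ is nonincreasing on $[0,\infty)$ by (A5), is real analytic by the Cameron-Martin formula, and tends to $0$. It is thus strictly decreasing, and $p(c_0)<p(0)=1-\alpha$.

\medskip\noindent(iii) Put $\lambda=\log(e+R\kappa)$. In \emph{case $\rho$} we assume $\sqrt R\rho\lambda\ge c_0$, and in \emph{case $\kappa$} we assume $\sqrt R\kappa\lambda\ge c_0$, for a constant $c_0>0$. In both cases $\kappa\to0$. Also $R\kappa\to\infty$, because both products would tend to zero along a subsequence with $R\kappa$ bounded. Let $N=\lfloor(R\kappa)^{1/4}\rfloor$. Then
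\[
N\to\infty,\qquad \log N\sim\lambda/4,\qquad N=O(\kappa^{-1/4}).
\]

\emph{An extreme value limit.} Fix $\mu\in(0,1/3)$ with $e^{-\mu}>1-\alpha$, and define $b$ by $2N\bar\Phi(b)=\mu$. Then $b^2\sim\lambda/2$, and $2N\bar\Phi(b+x/b)\to\mu e^{-x}$ locally uniformly in $x$. Let $\zeta_1,\ldots,\zeta_N$ be independent, with a common distribution function that is uniformly within $o(1/N)$ of the standard normal one. Let $D_N$ be independent of them and converge in law to $D$. Conditioning on $D_N$ gives
\begin{equation}\label{gumbel}
\PP\Big(\max_k|\zeta_k+D_N/b|\le b+x/b\Big)\to H_D(x):=\E\exp(-\mu e^{-x}\cosh D).
\end{equation}
The function $H_D$ is continuous and strictly increasing.

\emph{Choice of constants.} Let $\theta>0$. In case $\rho$ put $D=\theta$ and $D'=0$. In case $\kappa$ put $D=\theta(\Pi-1)$ and $D'=\theta\zeta$, with $\Pi$ Poisson$(1)$ and $\zeta$ standard normal. For all small $\theta$,
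\begin{equation}\label{gap}
H_D(0)<H_{D'}(0)\quad\text{and}\quad H_{D'}(0)>1-\alpha .
\end{equation}
The second inequality holds because $H_{D'}(0)\to e^{-\mu}$ as $\theta\to0$. The first is clear in case $\rho$. In case $\kappa$, the variables $\Pi-1$ and $\zeta$ have equal variances and fourth moments $4$ and $3$. The function $\exp(-\mu\cosh x)$ is even with bounded derivatives, so Taylor's formula gives
\[
H_D(0)-H_{D'}(0)=e^{-\mu}\mu(3\mu-1)\theta^4/24+O(\theta^6)<0 .
\]
Define $y$ by $\mathcal K(y)H_{D'}(0)=1-\alpha$. It stays bounded as $\theta\to0$, so we can fix $\theta$ satisfying \eqref{gap} and $3\theta y\le c_0$. Put
\[
\omega=\frac{y}{\sqrt R\,b^2}\sim\frac{2y}{\sqrt R\,\lambda}.
\]
Let $\beta=\theta\omega/\rho$ in case $\rho$ and $\beta=\theta\omega/\kappa$ in case $\kappa$. Eventually $\beta\le1$.

\emph{The model.} A variate of the first input consists of $N$ uniform signs, a Bernoulli$(1/n)$ mark and a uniform label, all independent. It can be encoded as one real number. Let $\psi_k$ be the sine of $T^{-1/2}$ times the sum of the $k$-th signs of the $T$ variates. Its H\'ajek projection is $v\sqrt\kappa\,n^{-1/2}$ times the sum of the $k$-th signs in the data, where
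\[
v=\sqrt T\sin(T^{-1/2})\cos^{T-1}(T^{-1/2})\in[c,1].
\]
The variables $\zeta_k=U(\psi_k)/(v\sqrt\kappa)$ are independent and identically distributed. By Lemma \ref{linear}, Chebyshev's inequality and the Berry-Esseen theorem, their distribution function is within $C\kappa^{1/3}=o(1/N)$ of the standard normal one.

Define $A$ by $Av\sqrt\kappa\,b=y/\sqrt R$. Then $A=o(N^{-2})$, and $t_0:=2NA=o(1/N)$. Let $\Delta_k$ be the tent function of height $1$ on $[2(k-1)A,\,2kA]$. In case $\rho$, let $\chi$ be the indicator of a tie. In case $\kappa$, let $\chi$ be the indicator that some variate is marked. Given the variates, $Y$ is uniform on $(-1,0)$ with probability $\beta\chi$. Otherwise it has the distribution function
\[
t+A\sum_{k=1}^N\psi_k\Delta_k(t),\qquad t\in[0,1].
\]
This function is nondecreasing because $|\psi_k|\le1$. The resulting $Q$ is continuous.

\emph{The actual error.} Let $\pi=\beta\E\chi$ under the true inputs. Let $\hat\pi$ be the conditional mean of $\beta\chi$ in a resampled run, and put $D_N=(\hat\pi-\pi)/\omega$. In case $\rho$, $\pi=0$ and $\hat\pi=\theta\omega$. In case $\kappa$, $\pi\sim\theta\omega$ and $\hat\pi=\theta\omega(\Pi_n+o_p(1))$, where $\Pi_n$ is the number of marked data points. In both cases $D_N$ converges in law to $D$ and is independent of the $\zeta_k$.

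Let $Q_*$ be the conditional distribution function of a resampled output. The conditional mean of $\psi_k$ differs from $U(\psi_k)$ by at most $2\rho$. Also $A(\rho+\hat\pi)=o_p(\omega)$, because $A\lambda\to0$ and $\sqrt R\rho\to0$. So, uniformly on $[0,1]$,
\begin{equation}\label{peaks}
Q_*(t)-Q(t)=\omega b\sum_k\zeta_k\Delta_k(t)+\omega D_N(1-t)+o_p(\omega),
\end{equation}
while $Q_*-Q=O_p(\omega)$ on $[-1,0]$.

Write $\hat Q-Q_*=R^{-1/2}\mathbb U_R\circ Q_*$, with $\mathbb U_R$ independent of the data. With probability tending to one, $Q_*(t_0)\le t_0+\hat\pi\le1/N$. By (A3), the Monte Carlo error on $t\le t_0$ is $O_p((RN)^{-1/2})=o_p(\omega)$. On $[t_0,1]$ the tents vanish and $Q_*$ is continuous. Hence
\[
\sup_{t\le t_0}|\hat Q-Q|=\omega b\max_k|\zeta_k+D_N/b|+o_p(\omega),\qquad \sqrt R\sup_{t\ge t_0}|\hat Q-Q|=\|\mathbb U_R\|+o_p(1).
\]
The two leading terms are independent, and $y/\sqrt R+x\omega=\omega b(b+x/b)$. By \eqref{gumbel},
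\begin{equation}\label{actual}
\PP\big(\|\hat Q-Q\|\le y/\sqrt R+x\omega\big)\to\mathcal K(y)H_D(x).
\end{equation}

\emph{The Gaussian quantile.} On $[0,1]$, the conditional distribution function of $Y$ given the variates is
\[
t+A\sum_k\psi_k\Delta_k(t)+\beta\chi(1-t)-\beta A\sum_k\chi\psi_k\Delta_k(t),
\]
and $G$ splits into corresponding terms. In case $\rho$ the terms containing $\chi$ have zero influence. In case $\kappa$, the calculation in part (i) gives $\Var(L(\chi))\sim\kappa^2$, and $L(\chi)$ is uncorrelated with each $L(\psi_k)$. By Lemma \ref{linear}, $\Var(L(\chi\psi_k))\le\kappa\,\E\chi\le\kappa^2$. So the last term contributes $O_p(\beta\kappa A\sqrt{\log N})=o_p(\omega)$ to $G$.

Thus $G$ has the form \eqref{peaks}, with standard normal $\zeta_k$ and an independent shift converging in law to $D'$. It is $O_p(\omega)$ on $[-1,0]$. The argument for \eqref{actual} now gives
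\[
\PP\big(\|W\|\le y/\sqrt R+x\omega\big)\to\mathcal K(y)H_{D'}(x).
\]
By the choice of $y$, it follows that $q_{1-\alpha}=y/\sqrt R+o(\omega)$. By \eqref{actual} and \eqref{gap}, the coverage tends to $(1-\alpha)H_D(0)/H_{D'}(0)<1-\alpha$.
\end{proof}

\subsection{Proofs of Results in Sections \ref{sec:main} and \ref{sec:impl}}

\begin{proof}[Proof of Theorem \ref{finite}]
Absolute continuity follows from Lemma \ref{density} and \eqref{siglow}. Put $\ell=\log(e+\delta/\sigma^2)$ and $\Lambda=(\delta+\rho)\ell/\sigma$. We may assume that $\Lambda$ is below a small absolute constant. Then $\sigma\ge\delta$, and \eqref{incr} gives $\delta\le\Lambda^2\le1/192$. Hence
\[
\delta^{1/13}\ell\le\delta^{1/13}\log(e+1/\delta)\le C\delta^{1/14}\le C\Lambda^{1/7}.
\]
The tolerance in Theorem \ref{levy} therefore satisfies $\eta\ell/\sigma\le C\varepsilon^{-34}\Lambda^{1/7}$.

By Lemma \ref{density}, $\PP(\|W\|\le\varepsilon\sigma)\le\varepsilon$, and the density of $\|W\|$ above $\varepsilon\sigma$ is at most $C\ell/(\varepsilon^2\sigma)$. So $\|W\|$ falls in any given interval of length $\eta$ with probability at most $\varepsilon+C\varepsilon^{-36}\Lambda^{1/7}$. Theorem \ref{levy} gives
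\[
\PP(\|W\|\le x-\eta)-C\varepsilon\le\PP(\|\hat Q-Q\|\le x)\le\PP(\|W\|\le x+\eta)+C\varepsilon .
\]
Taking $\varepsilon=\Lambda^{1/259}$ proves the theorem with $c=1/259$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{siglow} and $\kappa\le1$, the bracket in Theorem \ref{finite} is at most
\[
4\sqrt R(\delta+\rho)\log(e+16R\delta)\le C\sqrt R(\kappa+\rho)\log(e+R\kappa)+CR^{-1/2}\log(e+R).
\]
So (a) implies (b). Since the law of $\|W\|$ is continuous, (b) implies (c).

Suppose (a) fails, and pass to a subsequence on which the quantity in (a) is bounded away from zero. If $\sqrt R\kappa$ is unbounded, or $\sqrt R\rho$ does not tend to zero, then part (i) or (ii) of Proposition \ref{fail} applies along a further subsequence. Otherwise part (iii) does. In every case (c) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{balanced}]
Here $\kappa$ has order $T/n$. With replacement, $\rho$ has order $\min(1,T(T-1)/n)$. In the three cases, \eqref{cond} becomes
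\[
T^2\log(e+T)=o(\sqrt n),\qquad T\log(e+T)=o(\sqrt n),\qquad \sqrt R\log(e+R/n)=o(n).
\]
These are equivalent to the stated conditions.

It remains to remove the seed from the counterexamples in (i) and (ii). Along a failing subsequence some input has horizon at least $3$. Append to each of its variates an independent label, uniform on $\{1,\ldots,M\}$, and an independent $M\times M$ table of independent uniform variables. Let a run read its seed from the table of its first variate, at the labels of its second and third variates. The new model needs no seed and has the same $Q$.

Suppose these labels are distinct in the data, and no two runs begin with the same three indices for this input. Then the runs read distinct table entries, which act as independent fresh seeds. The exceptional event has probability $O(n^2/M+R^2/n^3)$.

Fix the design and let $M\to\infty$. The new influence functions differ from the old ones only in that, for the first position, an expectation over the seed is replaced by an average over $M^2$ independent table entries. They therefore converge in $L^2$. Together with \eqref{incr} and (A1), this shows that the law of $\|W\|$ converges to the old one, which is continuous. So we can choose $M\ge n^3$ for each design such that the new quantile is a $(1-\alpha+o(1))$-quantile of the old $\|W\|$. The limits computed in Proposition \ref{fail} are unaffected by such a change of level.
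\end{proof}

\begin{proof}[Proof of Corollary \ref{explicit}]
Since $\Cov(W)\preceq\delta\,\Cov(BB\circ Q)$, (A5) gives $\PP(\|W\|\le x)\ge\mathcal K(x/\sqrt\delta)$. For fixed $\varepsilon$, the tolerance in Theorem \ref{levy} is $o(\sqrt\delta)$ uniformly over models, because $\sigma\le\sqrt\delta$. The coverage is thus at least $\mathcal K(k_{1-\alpha}-o(1))-C\varepsilon$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
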